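# On the Query Complexity of Optimal Two-sided Diagonal Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to rescale both the rows and the columns of an invertible matrix $A$ so as to minimize its condition number. Nearly linear time algorithms are known when only one side is rescaled, whereas the two-sided problem has required semidefinite programming or solving systems in $A$. Let $\kappa^\star$ be the best condition number attainable with scaling factors in $[e^{-B},e^B]$. We devise an algorithm, TSSD, that finds a scaling with condition number at most $(1+\varepsilon)\kappa^\star$ using $\tilde O(\kappa^\star\,\mathrm{poly}(B/\varepsilon))$ products with $A$ and $A^\top$. For polynomially bounded scalings and constant $\varepsilon$, it runs in time $\tilde O(\mathrm{nnz}(A)\,\kappa^\star)$, the cost of one Krylov solve with the best scaling known in advance. We also prove that every constant-factor approximation algorithm needs $\Omega(\kappa^\star)$ products. This settles, for square matrices and polynomially bounded scalings, a question of Jambulapati et al. (2023).

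## 1 Introduction

Nonsymmetric and indefinite linear systems arise in temporal-difference learning, instrumental-variable regression and saddle-point problems. The speed of iterative solvers for these systems depends on the units of the equations and of the unknowns. Choosing the best units means finding positive diagonal matrices $R,C$ that minimize the condition number of $RAC$. This problem goes back to Forsythe and Straus (1955), Bauer (1963), and Golub and Varah (1974).

A preconditioner is most useful when finding it costs no more than using it. Jambulapati et al. (2023) gave nearly linear time algorithms for scaling either the rows or the columns. In our notation, these use $\tilde O(\kappa^3)$ matrix-vector products, where $\kappa$ is the one-sided optimum. They left simultaneous scaling as an open problem (their footnote 3).

In this paper, we solve that problem for square matrices. We derive a lower bound that is linear in the optimal condition number, and holds for randomized algorithms and any constant approximation factor. We then devise an algorithm, TSSD (Two-Sided Sign Descent), that matches the bound up to logarithmic factors for polynomially bounded scalings. The algorithm does not need to know the optimum. We also give a guarantee for the case where every scaling leaves a few very small singular values.

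The main difficulty is a circularity. The gradient of the condition number depends on the inverse of the current matrix, and this inverse is cheap to apply only once a good scaling is known. We instead minimize a penalty that grows logarithmically as a singular value tends to zero. Its gradient is a soft projector onto the small singular directions. This projector has a low-degree polynomial approximation, however ill-conditioned the current matrix is.

**Related work.** Braatz and Morari (1994) and Qu et al. (2022) reduce two-sided scaling to convex or semidefinite programming. General semidefinite solvers take time of order at least $n^{3.5}$ already for the one-sided problem (Jambulapati et al., 2023). Gao et al. (2024) study scalable methods for positive definite matrices, and Ghadimi et al. (2025) study an averaged condition number.

Convexity in the logarithms of the scaling factors is known; see Sezginer and Overton (1990), and Sra and Hosseini (2015) for related spectral functions. The closest work is that of Doğan et al. (2025). They prove geodesic convexity for general two-sided preconditioners, and analyze first-order methods for the Frobenius condition number, whose gradient involves the inverse of the scaled matrix. Our choice of penalty, together with a bound on its Hessian by its own value, removes the need for this inverse.

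Equilibration methods equalize row and column norms (van der Sluis, 1969; Ruiz, 2001), which is a different objective. Diamond and Boyd (2017) equilibrate with random probes and a box constraint on the log-scalings, two devices that we also use. A range parameter like our $B$ appears in the running times of fast matrix scaling algorithms (Allen-Zhu et al., 2017; Cohen et al., 2017). Finally, our lower bound uses the block Krylov reduction and the moment-matching strategy of Chewi et al. (2023).

## 2 Model and assumptions

This section defines the scaling problem and the way in which cost is measured.

**Model.** Let $A\in\mathbb R^{n\times n}$ be invertible. For a matrix $M$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, let $\|M\|=\sigma_1$ and $\mathrm{cond}(M)=\sigma_1/\sigma_n$. Jambulapati et al. (2023) measure the condition number of $M^\top M$, which is the square of ours.

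A *scaling* is a vector $z=(u,v)\in\mathbb R^{2n}$, and the scaled matrix is
$$A_z=e^{\mathrm{diag}(u)}\,A\,e^{\mathrm{diag}(v)}.$$
For a range $B\ge1$, the benchmark is
$$\kappa_B^\star=\min_{\|z\|_\infty\le B}\mathrm{cond}(A_z).$$
Polynomially bounded scalings correspond to $B=O(\log n)$. A scaling $z$ is *$\alpha$-optimal* if $\mathrm{cond}(A_z)\le\alpha\kappa_B^\star$. It need not itself satisfy $\|z\|_\infty\le B$.

To describe spectra with outliers, we define
$$\mathrm{def}_\kappa(M)=\sum_{k=1}^n\ln_+\frac{\sigma_1}{\kappa\,\sigma_k},\qquad \ln_+=\max(\ln,0).$$
This *deficiency* is zero exactly when $\mathrm{cond}(M)\le\kappa$.

**Query complexity.** In each round, an algorithm selects a vector $x$ and observes $Ax$ or $A^\top x$. The choice may be adaptive and randomized, and we call it a *product*. We work in exact arithmetic. The notation $\tilde O$ hides factors polylogarithmic in $n$, $B$, $1/\varepsilon$, the inverse failure probability, and the condition number appearing in the bound.

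## 3 Query complexity lower bound and the TSSD algorithm

We first state the lower bound, and then present an algorithm that attains it. All proofs are in the appendix.

### 3.1 Query complexity lower bound

Lower bounds for solving linear systems do not directly apply here, because a good scaling can be easy to find even when the system is hard to solve. We therefore build a matrix in which any good scaling reveals an entry of the inverse of a hidden block. One entry of $A^{-1}$ is known, another is proportional to the hidden quantity, and shrinking either by rescaling enlarges the other. Balancing them requires estimating the hidden quantity.

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$ be odd, $\alpha\ge1$, $B\ge\ln(40\alpha)$, $n=L^8+3$ and $\kappa=10^7\alpha^4L$. Suppose that, for every $A\in\mathbb R^{n\times n}$ with $\kappa_B^\star\le\kappa$, an algorithm returns an $\alpha$-optimal scaling with probability at least $2/3$. Then it makes at least $L/4=\Omega(\kappa/\alpha^4)$ products in the worst case.*

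The dimension is polynomial in $\kappa$, so the bound cannot be absorbed into factors of $\log n$.

**Differences with one-sided scaling.** Let $J$ be the $d\times d$ upper shift matrix, and let $A=I-J-J^2$. Then $(A^{-1})_{1d}$ is the Fibonacci number $F_d$, while $A_{11}=A_{dd}=1$. Hence every one-sided scaling has condition number at least $F_d$. Max-norm equilibration leaves $A$ unchanged.

However, $R=\mathrm{diag}(3^i)$ gives $RAR^{-1}=I-J/3-J^2/9$, whose condition number is at most $13/5$. Now take a direct sum of such blocks, with $d=\Theta(\log n)$. Then $\kappa_B^\star=O(1)$ for some $B=O(\log n)$, while both one-sided optima are $n^{\Omega(1)}$. In particular, the existing guarantees for a single one-sided step already carry a factor polynomial in $n$.

### 3.2 Algorithm

TSSD (Algorithm 1) has two phases. The first normalizes $A$ so that
$$1/\sqrt{3n}\le\|A\|\le1.\tag{1}$$
The second runs a sequence of stages with increasing guesses $\kappa$ for $\kappa_B^\star$. For $\varepsilon\in(0,1]$, the parameters are
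$$\varepsilon_0=\frac\varepsilon5,\qquad b=2B+\ln(3n),\qquad p=2\left\lceil\frac1{\varepsilon_0}\ln\frac{20nb}{\varepsilon_0}\right\rceil,$$
$$\gamma=\frac1{256p^2b^2},\qquad T=\left\lceil\frac2\gamma\ln(700npb)\right\rceil,\qquad \xi=\frac1{32pb},\qquad \nu=\frac1{3200npb}.$$

**A potential for one stage.** A stage with guess $\kappa\ge1$ tries to move all singular values into $[s,1]$, where $s=e^{-2\varepsilon_0}/\kappa$. It minimizes
$$\Psi(z)=\sum_{k=1}^n f\big(\sigma_k(A_z)^2\big),\qquad f(\lambda)=\lambda^p+\ln\big(1+(s^2/\lambda)^p\big),$$
over the box $[-b,b]^{2n}$. Define
$$h(\lambda)=\lambda^p,\qquad \ell(\lambda)=\frac1{1+(\lambda/s^2)^p},\qquad G_z=\begin{pmatrix}A_zA_z^\top&0\\0&A_z^\top A_z\end{pmatrix}.$$
The gradient of $\Psi$ is $2p$ times the diagonal of $h(G_z)-\ell(G_z)$. Lemma 4 provides a polynomial $P$ of degree $\tilde O(p\kappa)$ with $|P^2-\ell|\le\nu$ on $[0,4]$. A stage with risk $\delta'$ consists of three rules.

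*(i) Probing rule.* Draw $m=\lceil8\xi^{-2}\ln(8n(T+1)/\delta')\rceil$ fresh standard Gaussian vectors $g_j\in\mathbb R^{2n}$, and set
$$\hat h_i=\frac1m\sum_{j=1}^m\big(G_z^{p/2}g_j\big)_i^2,\qquad \hat\ell_i=\frac1m\sum_{j=1}^m\big(P(G_z)g_j\big)_i^2 .$$
This is the usual random-projection estimate of a diagonal (Spielman and Srivastava, 2011).

*(ii) Stopping rule.* Accept $z$ if $\sum_{i=1}^n(\hat h_i+\hat\ell_i)\le1/8$.

*(iii) Update rule.* Otherwise, take a Frank–Wolfe step on the box (Frank and Wolfe, 1956):
$$z\leftarrow(1-\gamma)z-\gamma b\,\mathrm{sign}(\hat h-\hat\ell).$$
Thus a row or column is shrunk when it contributes more to the large singular values than to the small ones, and is enlarged in the opposite case.

> **Algorithm 1: TSSD$(B,\varepsilon,\delta)$**
>
> **Phase 1. Normalization.** Let $\hat F$ be the average of $\|Ag\|^2$ over $\lceil32\ln(4n/\delta)\rceil$ standard Gaussian vectors $g$. Replace $A$ by $A/\sqrt{2\hat F}$.
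>
> **Phase 2. Scaling.** For $j=0,1,2,\dots$, run Stage$\big(e^{j\varepsilon_0},\ \delta/(4(j+1)^2)\big)$. Return the first accepted scaling.
>
> **Stage$(\kappa,\delta')$.** Set $z_0=0$. For $t=0,\dots,T$:
> 1. Probe at $z_t$.
> 2. If the stopping rule holds, accept and return $z_t$.
> 3. If $t<T$, compute $z_{t+1}$ by the update rule.
>
> If no iterate is accepted, return $z_T$ without accepting it.

### 3.3 Correctness and query complexity analysis

The analysis rests on the following property of the potential. Its constants depend neither on $n$ nor on the conditioning of $A_z$, except through $p$.

**Proposition 1.** *The function $\Psi$ is convex, and $\partial_i\Psi(z)=2p\,[h(G_z)-\ell(G_z)]_{ii}$. Moreover, whenever $\|w\|_\infty\le1/(8p)$,*
$$\Psi(z+w)\le\Psi(z)+\langle\nabla\Psi(z),w\rangle+16p^2\|w\|_\infty^2\,\Psi(z).$$

The second-order term is proportional to $\Psi(z)$, so a fixed step size gives geometric convergence. This yields the following guarantee for one stage.

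**Theorem 2.** *Assume (1). Stage$(\kappa,\delta')$ makes $\tilde O(\kappa B^4/\varepsilon^5)$ products. With probability at least $1-\delta'$, the following statements hold for its output $z$.*

*(a) If $z$ is accepted, then all singular values of $A_z$ lie in $[s,1]$.*

*(b) If $\kappa_B^\star\le\kappa$, then $z$ is accepted.*

*(c) If some $z^\circ$ with $\|z^\circ\|_\infty\le B$ satisfies $\mathrm{def}_\kappa(A_{z^\circ})\le E\le n$, then $\mathrm{def}_{(1+\varepsilon)\kappa}(A_z)\le2E+\varepsilon$.*

Part (c) applies when a few singular values make $\kappa_B^\star$ very large. In that case, a stage conditions the bulk of the spectrum, at a cost determined by the bulk alone. We now state the main result.

**Theorem 3.** *With probability at least $1-\delta$, TSSD returns a $(1+\varepsilon)$-optimal scaling $z$, with $\|z\|_\infty\le2B+\ln(3n)$, after*
$$\tilde O\big(\kappa_B^\star\,B^4/\varepsilon^6\big)$$
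*products. It uses $\tilde O(n)$ further operations per product.*

For $B=O(\log n)$ and constant $\varepsilon$, Theorems 1 and 3 show that the query complexity of two-sided scaling is $\tilde\Theta(\kappa_B^\star)$. For an explicitly given matrix, the running time is $\tilde O(\mathrm{nnz}(A)\,\kappa_B^\star)$.

**Corollary 1.** *Suppose that TSSD succeeds and returns $z=(u,v)$.*

*(a) For any $y$ and $\beta\in(0,1)$, a further $O\big(\kappa_B^\star(B+\log(n/\beta))\big)$ products yield $x$ with $\|x-A^{-1}y\|\le\beta\|A^{-1}y\|$.*

*(b) If $A$ is symmetric, possibly indefinite, then the symmetric scaling $\big(\frac{u+v}2,\frac{u+v}2\big)$ is also $(1+\varepsilon)$-optimal.*

## 4 Conclusion

We determined, up to logarithmic factors, the cost of competing with the best polynomially bounded two-sided scaling of a square matrix. It equals the cost of one optimally scaled Krylov solve.

The result has three limitations. First, Jambulapati et al. (2023) also allow tall matrices, and that case remains open: the identity of Lemma 3 then gains a term that can be negative. Second, our bound is polynomial in $B$, and we do not know whether this dependence is necessary. Third, the logarithmic factors and the dependence on $\varepsilon$ are large, and we have not evaluated the algorithm numerically.

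## Appendix A. Lower bound

In this section, we construct two indistinguishable random matrices, and then use them to prove Theorem 1.

### A.1 The hidden block

We rely on two published results.

**Fact 1** (block Krylov reduction; Chewi et al., 2023). *Let $X=O^\top DO\in\mathbb R^{d\times d}$, with $D$ diagonal and $O$ Haar orthogonal. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors, with $q^2<d$. For any deterministic adaptive algorithm making $q$ products with $X$, a random variable with the law of its transcript can be generated from $(X^ig_j)_{0\le i\le q,\,1\le j\le q}$, without knowledge of $D$.*

The signs of the entries of $D$ play no role, because adding a known multiple of $I$ to $X$ changes neither kind of information.

**Fact 2** (Jiang and Li, 2015; Bubeck et al., 2016). *Let $W=YY^\top$, where $Y\in\mathbb R^{k\times N}$ has independent standard Gaussian entries. Let $Z$ be a symmetric $k\times k$ matrix with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it. If $N/k^3\to\infty$, then the total variation distance between $W$ and $NI+\sqrt N Z$ tends to $0$.*

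Let $L$ be odd, let $N=L^7$, and let $T_L$ be the Chebyshev polynomial of degree $L$. For $a>1$, the polynomial $T_L-1/a$ has $L$ roots $x_1,\dots,x_L$ in $(-1,1)$, none of which is zero. Let $D_a$ be the diagonal matrix containing each root $N$ times. Let $X_a=O^\top D_aO$, with $O$ Haar orthogonal.

**Lemma 1.** *We have $\|X_a\|\le1$ and $\|X_a^{-1}\|\le aL$. With probability at least $1-9/N$, the quantity $\tau=e_1^\top X_a^{-1}e_1$ satisfies*
$$a/2\le|\tau|\le2a,\qquad\text{and}\qquad \|X_a^{-1}e_1\|\le2a\sqrt L.\tag{2}$$

*Proof.* Since $L$ is odd, $T_L(0)=T_L''(0)=0$ and $|T_L'(0)|=L$. Evaluate the identity
$$\frac{T_L'(x)}{T_L(x)-1/a}=\sum_l\frac1{x-x_l}$$
and its derivative at $x=0$. This gives
$$\Big|\sum_lx_l^{-1}\Big|=aL,\qquad\sum_lx_l^{-2}=a^2L^2,$$
and the bounds on the norms follow.

For a uniform unit vector $\omega\in\mathbb R^d$ and a symmetric matrix $\Delta$, the variable $\omega^\top\Delta\omega$ has mean $\mathrm{tr}(\Delta)/d$ and variance at most $2\,\mathrm{tr}(\Delta^2)/d^2$. We apply this with $d=LN$.

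- The variable $\tau$ has mean $\pm a$ and variance at most $2a^2/N$.
- The variable $\|X_a^{-1}e_1\|^2$ has mean $a^2L$ and variance at most $2a^4L^2/N$.

By Chebyshev's inequality, (2) fails with probability at most $8/N+2/(9N)$. ∎

**Lemma 2.** *Consider any algorithm making $q=\lfloor L/4\rfloor$ products. The total variation distance between the laws of its output on $X_a$ and on $X_{a'}$ is $o(1)$ as $L\to\infty$, uniformly in the algorithm and in $a,a'>1$.*

*Proof.* After conditioning on the random seed, Fact 1 shows that it suffices to compare the laws of the family $(X^ig_j)_{i,j}$. This family is invariant in law under a common orthogonal transformation. It can therefore be generated from its Gram matrix, without knowledge of $a$.

The Gram matrix is determined by the matrices $\Gamma_r=(g_j^\top X^rg_{j'})_{j,j'}$ for $0\le r\le2q$. Decomposing the vectors $g_j$ over the eigenspaces of $X$ gives
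$$\Gamma_r=\sum_{l=1}^Lx_l^r\,W_l,$$
where $W_1,\dots,W_L$ are independent $q\times q$ Wishart matrices with $N$ degrees of freedom.

The matrices $W_l$ are distributed as the diagonal blocks of a single Wishart matrix of size $Lq$, and $N/(Lq)^3\ge L$. By Fact 2, we may replace them jointly by independent Gaussian matrices $NI+\sqrt NZ_l$. This costs $o(1)$ in total variation, independently of $a$.

After this replacement, $(\Gamma_r)_{r\le 2q}$ is jointly Gaussian. Its mean and covariance depend on the roots only through the power sums $\sum_lx_l^r$ with $r\le4q<L$. By Newton's identities, these sums do not depend on the constant coefficient of $T_L-1/a$. Hence the Gaussian laws for $a$ and $a'$ coincide. ∎

### A.2 Proof of Theorem 1

Set $a_0=2$, $a_1=2\cdot10^6\alpha^4$ and $\eta=L^{-1/2}a_1^{-1/4}$. For $a\in\{a_0,a_1\}$, write
$$X_a=\begin{pmatrix}x&y^\top\\y&X'\end{pmatrix},\qquad x\in\mathbb R.$$
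Let $e_\pm=(1,\pm1)^\top/\sqrt2$, and define the following matrix of size $L^8+3$:
$$A=\begin{pmatrix}e_+e_+^\top&\eta^2x\,e_-e_-^\top&\eta\,e_-y^\top\\ \eta^2e_-e_-^\top&e_+e_+^\top&0\\ 0&\eta\,y\,e_-^\top&X'\end{pmatrix}.$$
A product with $A$ or $A^\top$ can be simulated by one product with $X_a$.

Let $Y(\rho)=S_\rho X_aS_\rho$, where $S_\rho=\mathrm{diag}(\rho,1,\dots,1)$. Express the first two block rows and block columns of $A$ in the basis $(e_+,e_-)$. Up to permutations of rows and columns, $A$ then becomes the direct sum
$$1\oplus1\oplus\eta^2\oplus Y(\eta).\tag{3}$$
For the next two steps, assume that (2) holds.

**A good scaling exists.** Let $t=a^{1/4}$, so that $1\le t\le40\alpha\le e^B$. Multiply the block rows of $A$ by $(t,1/t,1)$, and the block columns by $(1/t,t,1)$. This turns (3) into
$$1\oplus1\oplus(\eta/t)^2\oplus Y(\rho),\qquad \rho=\eta t\le L^{-1/2}.$$
This matrix has norm $1$. Split $Y(\rho)^{-1}$ into its corner, its border and the remaining block. By Lemma 1,
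$$\|Y(\rho)^{-1}\|\le\frac{|\tau|}{\rho^2}+\frac{\|X_a^{-1}e_1\|}{\rho}+\|X_a^{-1}\|\le\frac{2a}{\rho^2}+\frac{2a\sqrt L}\rho+aL\le\frac{5a}{\rho^2}=\frac{5\sqrt a}{\eta^2}.$$
The inverse of the third scalar block is $\sqrt a/\eta^2$. Therefore
$$\kappa_B^\star\le5\sqrt a/\eta^2\le5a_1L=\kappa.\tag{4}$$

**Every good scaling reveals $a$.** We have $A_{11}=A_{33}=1/2$. Inverting (3) gives
$$|(A^{-1})_{13}|=\frac1{2\eta^2},\qquad|(A^{-1})_{31}|=\frac{|\tau|}{2\eta^2}.$$
For any positive $R=\mathrm{diag}(r)$ and $C=\mathrm{diag}(c)$, it follows that
$$\|RAC\|\ge\frac12\sqrt{r_1c_1r_3c_3},\qquad\|(RAC)^{-1}\|\ge\frac1{2\eta^2}\max\Big(\frac1{c_1r_3},\frac{|\tau|}{c_3r_1}\Big).$$
Let $\zeta=\sqrt{r_1c_3/(c_1r_3)}$. Multiplying the two bounds gives
$$\mathrm{cond}(RAC)\ge\frac{\max(\zeta,|\tau|/\zeta)}{4\eta^2}.$$
If the scaling is $\alpha$-optimal, then (2) and (4) imply
$$\frac{\sqrt a}{40\alpha}\le\zeta\le20\alpha\sqrt a.$$
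Hence $\zeta\le20\sqrt2\,\alpha$ when $a=a_0$, and $\zeta\ge25\sqrt2\,\alpha$ when $a=a_1$.

**Conclusion.** Run the algorithm of the theorem on $A$. The event $\{\zeta\le20\sqrt2\,\alpha\}$ has probability at least $2/3-9/N$ under $a_0$, and at most $1/3+9/N$ under $a_1$. If the algorithm always makes fewer than $L/4$ products, this contradicts Lemma 2 once $L$ exceeds an absolute constant. ∎

## Appendix B. Query complexity of TSSD

We first analyze the potential, then the probing and stopping rules, and finally the updates.

### B.1 Analysis of the potential

For a differentiable function $\psi$, let $\psi[\lambda,\mu]=(\psi(\lambda)-\psi(\mu))/(\lambda-\mu)$, with $\psi[\lambda,\lambda]=\psi'(\lambda)$.

**Lemma 3.** *Let $f$ be any smooth function on $(0,\infty)$, and let $\varphi(\lambda)=\lambda f'(\lambda)$. Fix a scaling $z$ and a direction $w=(u',v')$. Let $A_z=Q_1\Sigma Q_2^\top$ be a singular value decomposition, and define*
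$$\lambda_k=\sigma_k^2,\qquad H=Q_1^\top\mathrm{diag}(u')Q_1,\qquad K=Q_2^\top\mathrm{diag}(v')Q_2.$$
*Then $F(t)=\sum_kf(\sigma_k(A_{z+tw})^2)$ satisfies*
$$F'(0)=2\sum_k\varphi(\lambda_k)(H_{kk}+K_{kk}),\tag{5}$$
$$F''(0)=2\sum_{k,l}\varphi[\lambda_k,\lambda_l]\Big((\lambda_k+\lambda_l)(H_{kl}^2+K_{kl}^2)+4\sigma_k\sigma_lH_{kl}K_{kl}\Big).\tag{6}$$
*In particular, if $\varphi$ is nondecreasing, then $z\mapsto\sum_kf(\sigma_k(A_z)^2)$ is convex.*

*Proof.* We have $F(t)=\mathrm{tr}f(S(t))$, where $S(t)=e^{tK}\Sigma e^{2tH}\Sigma e^{tK}$. Let $\Lambda=\Sigma^2$. At $t=0$,
$$S'=K\Lambda+\Lambda K+2\Sigma H\Sigma,$$
$$S''=K^2\Lambda+2K\Lambda K+\Lambda K^2+4K\Sigma H\Sigma+4\Sigma H\Sigma K+4\Sigma H^2\Sigma.$$
Entrywise, these expressions give
$$S'_{kl}=(\lambda_k+\lambda_l)K_{kl}+2\sigma_k\sigma_lH_{kl},$$
$$S''_{kk}=\sum_l\big(2(\lambda_k+\lambda_l)K_{kl}^2+8\sigma_k\sigma_lH_{kl}K_{kl}+4\lambda_kH_{kl}^2\big).$$
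Since $F'(t)=\mathrm{tr}\big(f'(S(t))S'(t)\big)$, we obtain (5). The Daleckii–Krein formula for the derivative of a matrix function (Bhatia, 1997, Theorem V.3.3), applied to $f'$, yields
$$F''(0)=\sum_kf'(\lambda_k)S''_{kk}+\sum_{k,l}f'[\lambda_k,\lambda_l](S'_{kl})^2.$$
Symmetrize the first sum in $k$ and $l$, and write $(\lambda,\mu)=(\lambda_k,\lambda_l)$. The $(k,l)$ term of $F''(0)$ becomes
$$\big((\lambda+\mu)K_{kl}^2+4\sigma_k\sigma_lH_{kl}K_{kl}\big)\,U+2H_{kl}^2\,V,$$
where
$$U=f'(\lambda)+f'(\mu)+(\lambda+\mu)f'[\lambda,\mu],\qquad V=\varphi(\lambda)+\varphi(\mu)+2\lambda\mu f'[\lambda,\mu].$$
Multiplying by $\lambda-\mu$ shows that $U=2\varphi[\lambda,\mu]$ and $V=(\lambda+\mu)\varphi[\lambda,\mu]$. Both identities extend to $\lambda=\mu$ by continuity. This proves (6).

Finally,
$$|4\sigma_k\sigma_lH_{kl}K_{kl}|\le(\lambda_k+\lambda_l)(H_{kl}^2+K_{kl}^2).\tag{7}$$
Hence every term of (6) is nonnegative when $\varphi$ is nondecreasing. ∎

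*Proof of Proposition 1.* For the function $f$ of Section 3.2, we have $\varphi=p(h-\ell)$, which is increasing. Lemma 3 therefore gives convexity, and (5) gives the gradient formula. Since $y/(1+y)\le\ln(1+y)$ for $y\ge0$, we also have
$$h+\ell\le f.\tag{8}$$

Both $\psi=h$ and $\psi=\ell$ satisfy $|d\ln\psi/d\ln\lambda|\le p$. Let $x=\frac12|\ln(\lambda/\mu)|$. By concavity of $\tanh$ on $[0,\infty)$,
$$\frac{|\psi(\lambda)-\psi(\mu)|}{\psi(\lambda)+\psi(\mu)}\le\tanh(px)\le p\tanh(x)=p\,\frac{|\lambda-\mu|}{\lambda+\mu}.$$
Together with (8), this gives
$$(\lambda+\mu)\,\varphi[\lambda,\mu]\le p^2\big(f(\lambda)+f(\mu)\big).$$
Insert this bound and (7) into (6), and use $\|H\|,\|K\|\le\|w\|_\infty$:
$$F''(0)\le8p^2\sum_kf(\lambda_k)\big((H^2)_{kk}+(K^2)_{kk}\big)\le16p^2\|w\|_\infty^2F(0).$$
Similarly, (5) and (8) give $|F'(0)|\le4p\|w\|_\infty F(0)$.

The point $z$ was arbitrary, so both inequalities hold at every $t$. If $\|w\|_\infty\le1/(8p)$, the second implies $F(t)\le e^{1/2}F(0)\le2F(0)$ on $[0,1]$. The first then gives $F''(t)\le32p^2\|w\|_\infty^2F(0)$ on $[0,1]$. Taylor's theorem completes the proof. ∎

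### B.2 Analysis of the probing and stopping rules

**Lemma 4.** *There is a polynomial $P$ of degree $D=O\big(\frac ps\log\frac p{s\nu}\big)$ such that $|P^2-\ell|\le\nu$ on $[0,4]$. It can be computed in $O(D\log D)$ operations.*

*Proof.* Consider $\psi(x)=(1+(x/s)^{2p})^{-1/2}$ on the complex strip $|\mathrm{Im}\,x|\le s/(8p)$.

- If $|x|\le s/2$, then $|x/s|^{2p}\le1/4$.
- If $|x|>s/2$, then the angle between $x$ and the real axis is at most $\arcsin(1/(4p))\le\pi/(8p)$. So $(x/s)^{2p}$ has nonnegative real part.

In both cases, $\mathrm{Re}(1+(x/s)^{2p})\ge3/4$. Thus $\psi$ is analytic on the strip, and $|\psi|\le2$ there.

The strip contains the Bernstein ellipse of $[-2,2]$ with parameter $\rho=1+s/(16p)$. If a function is analytic and bounded by $M$ in this ellipse, then its Chebyshev interpolant of degree $2D$ has uniform error at most $4M\rho^{-2D}/(\rho-1)$ (Trefethen, 2013, Theorem 8.2). For the stated $D$, this error is at most $\nu/3$.

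The interpolant is even, so it has the form $P(x^2)$. Since $\psi(x)^2=\ell(x^2)\le1$ for real $x$, the claimed bound follows. The Chebyshev coefficients are computed by one fast Fourier transform. ∎

Conditionally on $z_t$, the estimate $\hat h_i$ equals $h(G_{z_t})_{ii}$ times a $\chi_m^2/m$ variable. Likewise, $\hat\ell_i$ equals $(P(G_{z_t})^2)_{ii}$ times a $\chi_m^2/m$ variable. Such a variable lies outside $[1-\xi,1+\xi]$ with probability at most $2e^{-m\xi^2/8}$.

Let $\mathcal E$ be the event that every estimate computed in the stage has relative error at most $\xi$. There are at most $4n(T+1)$ estimates, so $\mathbb P(\mathcal E)\ge1-\delta'$.

**Lemma 5.** *On $\mathcal E$, the following statements hold at every probed point $z$.*

*(a) If the stopping rule holds, then all singular values of $A_z$ lie in $[s,1]$.*

*(b) If $\Psi(z)\le3/100$, then the stopping rule holds.*

*(c) If $\|A_z\|\le2$, then $\hat g=2p(\hat h-\hat\ell)$ satisfies $2b\,\|\hat g-\nabla\Psi(z)\|_1\le\Psi(z)/4+1/200$.*

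*Proof.* On $\mathcal E$, the stopping statistic is within a factor $2$ of $\sum_k\big(\lambda_k^p+P(\lambda_k)^2\big)$.

(a) This sum is at most $1/4$, so every $\lambda_k$ is below $1$. Lemma 4 then gives $\ell(\lambda_k)\le1/4+\nu<1/2$, which means that $\lambda_k>s^2$.

(b) Every $\lambda_k$ is again below $1$. By Lemma 4 and (8), the statistic is at most $2(\Psi(z)+n\nu)\le1/8$.

(c) Write $h_i=h(G_z)_{ii}$ and $\ell_i=\ell(G_z)_{ii}$. The spectrum of $G_z$ lies in $[0,4]$, so
$$|\hat h_i-h_i|\le\xi h_i,\qquad|\hat\ell_i-\ell_i|\le\xi\ell_i+2\nu.$$
By (8), $\sum_{i=1}^{2n}(h_i+\ell_i)\le2\Psi(z)$. Hence
$$2b\,\|\hat g-\nabla\Psi(z)\|_1\le8pb\xi\,\Psi(z)+16npb\,\nu=\frac{\Psi(z)}4+\frac1{200}.\qquad∎$$

### B.3 Proof of Theorem 2

*Proof sketch: we shift the benchmark scaling so that it has a small potential. Each update then contracts the potential towards twice this value. The potential also keeps $\|A_z\|$ below $2$, so the gradient estimates remain valid.*

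*Proof.* A stage makes $O\big(Tm(p+D)\big)=\tilde O(p^5b^4\kappa)=\tilde O(\kappa B^4/\varepsilon^5)$ products. From now on, we work on $\mathcal E$. Part (a) is Lemma 5(a).

Let $z^\circ$ and $E$ be as in part (c). The assumption of part (b) is the case $E=0$. We will use two consequences of $e^{p\varepsilon_0}\ge(20nb/\varepsilon_0)^2$ and $p\le e^{p\varepsilon_0}/\varepsilon_0$:
$$2ne^{-2p\varepsilon_0}\le\frac1{200},\qquad 7npb\le e^{2p\varepsilon_0}.\tag{9}$$

**The comparator.** By (1),
$$-2B-\tfrac12\ln(3n)\le\ln\|A_{z^\circ}\|\le2B.$$
Adding a constant $c$ to all coordinates of a scaling multiplies the scaled matrix by $e^{2c}$. We can therefore shift $z^\circ$ to a point $z^\star\in[-b,b]^{2n}$ with $\|A_{z^\star}\|=e^{-\varepsilon_0}$.

Let $d_k\ge0$ be the $k$-th term of $\mathrm{def}_\kappa(A_{z^\star})$. Then $\sum_kd_k\le E$, and
$$s/\sigma_k(A_{z^\star})\le e^{d_k-\varepsilon_0}.$$
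Using $1+xy\le(1+x)y$ for $x\ge0$ and $y\ge1$, and then (9), we obtain
$$\Psi(z^\star)\le2ne^{-2p\varepsilon_0}+2pE\le2pE+\frac1{200}.\tag{10}$$

**The initial potential.** We have $\sigma_k(A)\ge e^{-2b}\sigma_k(A_{z^\star})$, so $\ln_+(s/\sigma_k(A))\le2b+d_k$. Since $\|A\|\le1$ and $E\le n$,
$$\Psi(0)\le2n+2p(2bn+E)\le7npb.\tag{11}$$

**One update.** Suppose that $z_t\in[-b,b]^{2n}$ and $\Psi(z_t)\le7npb$. Since $\|A_{z_t}\|^{2p}\le\Psi(z_t)$, the bound (9) gives
$$\|A_{z_t}\|\le e^{\varepsilon_0}\le2.\tag{12}$$
Thus Lemma 5(c) applies. The point $\bar z=-b\,\mathrm{sign}(\hat g)$ minimizes $\langle\hat g,\cdot\rangle$ over the box, and $\|\bar z-z^\star\|_\infty\le2b$. Therefore
$$\begin{aligned}\langle\nabla\Psi(z_t),\bar z-z_t\rangle&\le\langle\nabla\Psi(z_t),z^\star-z_t\rangle+2b\,\|\hat g-\nabla\Psi(z_t)\|_1\\&\le\Psi(z^\star)-\tfrac34\Psi(z_t)+\tfrac1{200},\end{aligned}$$
where the second line uses convexity and Lemma 5(c).

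The update is $z_{t+1}=z_t+\gamma(\bar z-z_t)$. It stays in the box, and it moves each coordinate by at most $2b\gamma\le1/(8p)$. The second-order term of Proposition 1 is at most $64p^2b^2\gamma^2\Psi(z_t)=\gamma\Psi(z_t)/4$. Combining these bounds with (10),
$$\Psi(z_{t+1})\le\Big(1-\frac\gamma2\Big)\Psi(z_t)+\frac\gamma2\Big(4pE+\frac1{50}\Big).\tag{13}$$
Since $4pE+1/50\le7npb$, we get $\Psi(z_{t+1})\le7npb$. By (11) and induction, (12) and (13) hold throughout the stage.

**The final iterate.** If the stage accepts, then (b) holds. So does (c), because $\mathrm{cond}(A_z)\le e^{2\varepsilon_0}\kappa\le(1+\varepsilon)\kappa$.

Otherwise, the stage reaches $z_T$. By (11), (13) and the choice of $T$,
$$\Psi(z_T)\le7npb\,e^{-\gamma T/2}+4pE+\frac1{50}\le4pE+\frac3{100}.$$
If $E=0$, then Lemma 5(b) forces acceptance, which proves (b).

For general $E$, note that $e^{3\varepsilon_0}\le1+\varepsilon$. By (12), we then have $\|A_{z_T}\|/((1+\varepsilon)\kappa)\le s$. Consequently,
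$$\mathrm{def}_{(1+\varepsilon)\kappa}(A_{z_T})\le\sum_k\ln_+\frac s{\sigma_k(A_{z_T})}\le\frac{\Psi(z_T)}{2p}\le2E+\varepsilon,$$
which proves (c). ∎

### B.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Apply the chi-square bound of Section B.2 to each row of $A$. With probability at least $1-\delta/2$,
$$\tfrac12\|A\|_F^2\le\hat F\le\tfrac32\|A\|_F^2.$$
After normalization, $1/3\le\|A\|_F^2\le1$, which implies (1). Normalization changes no condition number. The risks of all stages sum to less than $\delta/2$, so we may assume that the conclusions of Theorem 2 hold in every stage.

Let $j^\star$ be the first index $j$ with $e^{j\varepsilon_0}\ge\kappa_B^\star$. Then $e^{j^\star\varepsilon_0}\le e^{\varepsilon_0}\kappa_B^\star$. By Theorem 2(b), some stage $j\le j^\star$ accepts. By Theorem 2(a), its output satisfies
$$\mathrm{cond}(A_z)\le e^{(j+2)\varepsilon_0}\le e^{3\varepsilon_0}\kappa_B^\star\le(1+\varepsilon)\kappa_B^\star.$$
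All iterates lie in $[-b,b]^{2n}$. The guesses sum to $\sum_{j\le j^\star}e^{j\varepsilon_0}=O(\kappa_B^\star/\varepsilon)$, which gives the bound on the number of products. Applying the diagonal scalings and evaluating $P(G_z)g$ by the Chebyshev recurrence take $O(n)$ operations per product. ∎

*Proof of Corollary 1.* (a) Write $A_z=RAC$ and $x^\star=A^{-1}y$. Then $C^{-1}x^\star$ solves
$$A_z^\top A_z\,x'=A_z^\top Ry.$$
The spectrum of $A_z^\top A_z$ lies in the known interval $[s^2,1]$, where $1/s\le2\kappa_B^\star$. Chebyshev iteration therefore reaches relative Euclidean error $\beta e^{-2b}$ after $O\big(\kappa_B^\star(b+\log(1/\beta))\big)$ products. Multiplying by $C$ increases the relative error by a factor of at most $e^{2b}$.

(b) If $A$ is symmetric, then $A_{(v,u)}=A_{(u,v)}^\top$, so these two matrices have the same singular values. For every real $r\ne0$, the function $f(\lambda)=\lambda^r$ has increasing $\varphi(\lambda)=r\lambda^r$. By Lemma 3, the value of $\sum_k\sigma_k^{2r}$ at the midpoint of $(u,v)$ and $(v,u)$ is at most its value at $(u,v)$. Letting $r\to+\infty$ shows that $\sigma_1$ does not increase, and letting $r\to-\infty$ shows that $\sigma_n$ does not decrease. ∎
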